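\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\IS}{\mathcal{IS}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\tp}{type}
\DeclareMathOperator{\val}{val}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\Reach}{\mathsf{Reach}}

\title{Probabilistic Beliefs in Simplicial Models and the\\
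Decidability of Non-Signalling Task Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logical obstruction explains the unsolvability of a distributed task by a
formula that holds whenever the task is solved, but that the protocol fails to
make true. We determine how far this method reaches when formulas describe the
probabilistic beliefs of groups of agents about the inputs. A finite task has no
obstruction against $r$ rounds of immediate snapshot exactly when it can be
solved without error in $r$ rounds using \emph{non-signalling} correlations. Our
main theorem is that the existence of such an $r$ is decidable, for all finite
tasks and any number of agents, and in polynomial time when the number of agents
is fixed. Ordinary wait-free solvability is undecidable already for three agents.
For colorless tasks with non-empty connected carriers, there is an obstruction
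for every $r$ exactly when the specification carries no rational chain map. Also,
$k$-set agreement among more than $k$ agents has, for each $r$, an obstruction
that mentions only inputs.
\end{abstract}

\section{Introduction}

A simplicial model represents the knowledge of a set of agents by a chromatic
simplicial complex. Goubault, Ledent and Rajsbaum~\cite{GLR} use such models for
both protocols and tasks. From an input model $\cI$ they obtain a model
$\cI[\IS^r]$ for $r$ rounds of immediate snapshot and a model $\cI[\cT]$ for a
task $\cT$. Solving the task means finding a morphism from the first to the
second. Morphisms do not create knowledge, so a positive formula that is valid in
$\cI[\cT]$ and fails in $\cI[\IS^r]$ is a \emph{logical obstruction} to
solvability. They give one for consensus, and ask for one for set agreement.

Behind that question is a more general one: which impossibility results are
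explained by what the agents know about the inputs? Knowledge alone is known to
fall short, even for set agreement~\cite{Hoshino}. Our first goal is to set up
the question for a richer language, in which a group of agents can say how likely
it finds a formula. In this language the knowledge gain theorem has a converse
(Theorem~\ref{thm:converse}). There is no obstruction if and only if correct
outputs can be drawn at random, in such a way that the distribution of the
outputs of each group depends only on the view of that group. This is the
non-signalling condition of quantum information.

For a given number of rounds, the condition is a linear program. The difficulty
is that the number of rounds is not given. For ordinary protocols this makes
solvability undecidable~\cite{GK,HR97}, and the conclusions of~\cite{GLR}
anticipate that the undecidability carries over to knowledge. Our main result is
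that it does not carry over to the existence of obstructions.
\emph{Given any finite task, one can decide whether it has a non-signalling
solution in some number of rounds, and hence whether it has an obstruction for
every number of rounds. For a fixed number of agents this takes polynomial time}
(Theorem~\ref{thm:main}). The task need not be colorless, and no connectivity is
assumed.

The proof starts by allowing probabilities to be negative. Solutions in any
number of rounds are then governed by one finite system of linear equations. We
show that further communication removes the negative probabilities, under two
conditions (Theorem~\ref{thm:positive}). The probabilities must be positive in
the sequential executions, and the outputs in use must be reachable from those
executions by certain local moves. Each move is an instance of the same problem
with one agent fewer, which gives a recursive algorithm.

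Another goal is to identify the topology that beliefs can detect. For colorless
tasks whose carriers are non-empty and connected, it is exactly rational homology
(Theorem~\ref{thm:colorless}). Set agreement therefore has an obstruction for
every number of rounds, with a formula that may depend on that number. Loop
agreement on the projective plane is unsolvable too, but after enough rounds it
has no obstruction.

\paragraph*{Related work.}
Obstructions to one-round set agreement were found by Nishida and by Yagi and
Nishimura, using distributed knowledge (see~\cite{YN}). Hoshino~\cite{Hoshino}
showed that such formulas do not suffice for several rounds, and decided the
existence of a positive obstruction for one fixed finite protocol. His simulations, and
the bisimulations of~\cite{DGLLR}, are the qualitative counterparts of
Theorem~\ref{thm:converse}. Nishimura~\cite{Nishimura} treats multi-round set
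agreement with fixpoints and with atoms for the decisions; we keep the atoms
of~\cite{GLR}, which describe inputs only. Our operators follow Fagin and
Halpern~\cite{FH}. Probabilistic epistemic reasoning has recently been applied to
randomized coordinated attack~\cite{KLR}. The idea behind
Theorem~\ref{thm:converse}, that non-signalling advice is advice that leaves
beliefs unchanged, comes from game theory~\cite{LRS,Liu}.

Ordinary solvability is characterized by the asynchronous computability
theorem~\cite{HS,HKR}, and recently by finite-to-one maps~\cite{AP26}. Chain
maps~\cite{HR00} and homology~\cite{Havlicek} give computable necessary
conditions, and signed counts of executions appear in~\cite{AP16}.
Theorem~\ref{thm:colorless} shows what the chain map method is complete for.
Non-signalling distributed computation has been studied in synchronous
networks~\cite{GKM} and without communication~\cite{AF}, and its relation to
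negative probabilities is explained in~\cite{AB}. We know of no published
decision procedure for it in the wait-free model. Our criterion, a linear
equation together with a reachability condition on supports, is modeled on that
of Fraca and Haddad for continuous Petri nets~\cite{FHad}. The last step of its
proof averages over thresholds, as randomized coordinated attack does~\cite{VL}.

\section{A probabilistic model for logical obstructions}

We add probabilities to simplicial models, and characterize the tasks that have
an obstruction in a given model. The set of agents is $A=\{0,\dots,n\}$, with
$n\ge1$, and all complexes are finite.

\paragraph{Syntax and semantics.}
As in~\cite{GLR}, a simplicial model is a pure $n$-dimensional complex with a
proper coloring $\chi$ by agents and a valuation on its vertices. Morphisms are
simplicial maps that preserve both. For a facet $X$ and $B\subseteq A$, let $X_B$
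be the face of $X$ with colors $B$. A \emph{probabilistic model} is a simplicial
model with a \emph{prior}, a distribution giving every facet positive
probability. Formulas are given by
\[
\varphi ::= p \mid \neg\varphi \mid (\varphi\wedge\varphi)\mid P_B^{\ge q}\varphi
\qquad B\subseteq A,\ q\in\QQ .
\]
The formula $P_B^{\ge q}\varphi$ holds at $X$ if $\varphi$ has probability at
least $q$ conditionally on the set of facets containing $X_B$. Thus
$P_{\{a\}}^{\ge1}$ is the knowledge of $a$, and $P_B^{\ge1}$ is the distributed
knowledge of $B$. The operator $P_B^{=q}$ is definable. A formula is \emph{valid}
in a model if it holds at every facet.

\paragraph{Tasks and obstructions.}
Fix an input model $\cI$ whose facets have distinct valuations. A task $\cT$ is
given by the model $\cI[\cT]$. Its facets are the pairs made of an input facet
and an assignment of outputs allowed for it, and they carry the valuation of the
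input. We give the protocol model $\cI[\IS^r]$ the uniform prior.

\begin{definition}
A probabilistic model \emph{solves} $\cT$ if it has a morphism to $\cI[\cT]$. An
\emph{obstruction} to $\cT$ in $M$ is a formula that is valid in every
probabilistic model that solves $\cT$, but is not valid in $M$.
\end{definition}

For $\cI[\IS^r]$ this is the solvability of~\cite{GLR}. By the knowledge gain
theorem, a positive knowledge formula that is valid in $\cI[\cT]$ but not in $M$
is an obstruction in our sense.

\begin{definition}
Let $M$ have a morphism to $\cI$. A \emph{non-signalling solution} of $\cT$ on
$M$ assigns to each facet $X$ a distribution $\mu_X$ on the facets of $\cI[\cT]$
with the same input as $X$, so that $\mu_X$ and $\mu_{X'}$ induce the same
distribution on $B$-faces whenever $X_B=X'_B$.
\end{definition}

\begin{example}
In a non-signalling solution of binary consensus, two facets with a common vertex
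give the decision $0$ the same probability. This probability is $1$ when all
inputs are $0$, and $0$ when all are $1$. Since $\cI[\IS^r]$ is connected, it has
no such solution.
\end{example}

\begin{theorem}[converse to knowledge gain]\label{thm:converse}
Let $M$ be a probabilistic model with a rational prior and a morphism to $\cI$.
There is no obstruction to $\cT$ in $M$ if and only if $\cT$ has a non-signalling
solution on $M$.
\end{theorem}
\begin{proof}
Let $\mu$ be such a solution. In the chromatic product of $M$ and $\cI[\cT]$,
keep the facets $X\times Y$ with $\mu_X(Y)>0$, and give them the prior
$\Pr(X)\mu_X(Y)$. The resulting model $M'$ solves $\cT$. The probability that
$\mu_X$ gives to a $B$-face is the same for all $X$ with a given $X_B$. Hence
conditioning on $X_B\times Y_B$ gives the same distribution on $M$ as
conditioning on $X_B$. By induction on formulas, $X\times Y$ and $X$ satisfy the
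same formulas. So there is no obstruction.

Conversely, divide the facets of $M$ into classes according to the formulas they
satisfy. Choose a formula $\varphi_i$ that defines class $i$ in $M$ and has a
propositional conjunct identifying its input facet. Let $q_i>0$ be the
probability of $\varphi_i$, and let $q_{Bij}$ be the probability that $B$ assigns
to $\varphi_j$ in class $i$. The formula
\[
\psi=\bigwedge_i\Bigl(P_\emptyset^{=q_i}\varphi_i\ \wedge\
\bigl(\varphi_i\to\textstyle\bigwedge_{B,j}P_B^{=q_{Bij}}\varphi_j\bigr)\Bigr)
\]
is valid in $M$. Suppose that $\neg P_\emptyset^{\ge1}\psi$ is not an
obstruction. Then $\psi$ is valid in some $M'$ with a morphism $\delta$ to
$\cI[\cT]$. For $X$ in class $i$, let $\mu_X$ be the image under $\delta$ of the
prior of $M'$ conditioned on $\varphi_i$.

Let $X_B=X'_B$, with $X$ in class $i$ and $X'$ in class $j$. Given this face,
$\varphi_i$ and $\varphi_j$ have some probabilities $\alpha,\beta>0$. By $\psi$,
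their probabilities given a $B$-face of $M'$ are either $0,0$ or $\alpha,\beta$.
By Bayes' rule, the $B$-face of $M'$ has the same distribution given $\varphi_i$
as given $\varphi_j$. Hence $\mu$ is non-signalling.
\end{proof}

The projection $M'\to M$ in the first half of the proof is also a bisimulation.
So the theorem remains true if common knowledge is added to the language.

\section{Non-signalling protocols via linear systems}

We now describe the solutions for all numbers of rounds by one finite object.

\subsection{Basic notions on schedules}

\paragraph{Labels and types.}
Complexes are chromatic and contain the empty simplex. The standard chromatic
subdivision $\Ch P$ has vertices $(b,X)$, where the \emph{view} $X$ is a simplex
of $P$ and $b\in\chi(X)$. Vertices of distinct colors form a simplex if, for any
two of them $(b,X)$ and $(b',X')$, the views are nested and $b\in\chi(X')$
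implies $X\subseteq X'$. The last condition is called \emph{immediacy}. The
facets of $\Ch s$ correspond to the sequential partitions of $\chi(s)$ into
concurrency classes. Sending $(b,X)$ to the $b$-vertex of $X$, and iterating,
gives projections $\pi:\Ch^mP\to P$. The mesh of $\Ch^m P$ tends to
zero~\cite{HKR}.

In a \emph{labeled} complex, each vertex $v$ has a \emph{label}
$\lambda(v)\subseteq A$ containing $\chi(v)$. It records the agents that $v$ has
heard of. The label of a simplex is the union of the labels of its vertices, and
in $\Ch P$ we set $\lambda(b,X)=\lambda(X)$. We write $P|\rho$ for the subcomplex
of simplexes with label contained in $\rho$. A chromatic simplicial map $f$ is
\emph{admissible} if $\lambda(f(v))\subseteq\lambda(v)$ for all $v$. The
projections $\pi$ are admissible.

Let $\Delta$ be the simplex on $A$ with $\lambda(b)=\{b\}$. For $r\ge1$, let
$E_r=\Ch^r\Delta$ be the complex of $r$-round schedules. The label of a vertex of
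$E_r$ is the set of its non-zero barycentric coordinates. Thus $E_r|\rho$ is the
subdivided face $\rho$, a PL ball of dimension $|\rho|-1$. The \emph{corner} $a$
is the vertex with label $\{a\}$. Its link is the schedule complex of
$A\setminus a$, with $a$ added to all labels.

A \emph{partial type} on $B\subseteq A$ is a map $x:B\to2^A$ with $b\in x(b)$,
whose values, also called labels, are nested. We write $\lambda(x)$ for their
union. A \emph{type} is a partial type on $A$. The labels of a facet $e$ of $E_r$
form a type, $\tp(e)$. Types are ordered by pointwise inclusion, and $u\vee\tau$
is obtained from $u$ by adding $\tau$ to every label. If $u$ is a type for the
agent set $A\setminus a$, then $a*u$ gives $a$ the label $\{a\}$ and adds $a$ to
the other labels. A type is \emph{sequential} if its labels have sizes
$1,\dots,n+1$. Sequential types are minimal. Each is the type of exactly one
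facet of $E_r$, in which the agents run one at a time, in the same order in every
round.

\begin{lemma}\label{lem:types}
For every facet $e$ of $E_r$, the complex $\Ch^me$ has a facet of the same type
as $e$. If $a$ belongs to all labels of a type $u$, then $u$ occurs in
$\Ch^{n+1}e$ for some sequential facet $e$ containing the corner $a$.
\end{lemma}
\begin{proof}
For the first claim, run the agents by increasing label, with equal labels
concurrent. For the second, let $\tau_1\subset\dots\subset\tau_k$ be the labels
of $u$, and let $B_i=u^{-1}(\tau_i)$. Order the agents so that $a$ is first and
each $\tau_i$ is an initial segment, and let $e$ be the corresponding facet. In
the $j$-th further round, run the classes $B_1,\dots,B_{j-1}$, then the rest of
$\tau_j$ as one class, then the other agents one at a time in order. The agents
of $B_j$ obtain the label $\tau_j$ in this round, and keep it.
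\end{proof}

\paragraph{Extending maps.}
We use the following form of the asynchronous computability
theorem~\cite{SHG} (see also~\cite[Section~11.5]{HKR}). Let $\Phi$ be a monotone
map from the simplexes of a pure chromatic complex $P$ to subcomplexes of $Q$.
Suppose that $\Phi(s)$ is pure of dimension $\dim s$ with colors $\chi(s)$, and
that the link in $\Phi(s)$ of each simplex $z$, including the empty one, is
$(|s|-|z|-2)$-connected. Then for some $m$ there is a chromatic simplicial map
$\Ch^mP\to Q$ that sends each $\Ch^ms$ into $\Phi(s)$.

\begin{lemma}[extension]\label{lem:ext}
Let $P$ and $Q$ be pure labeled complexes whose facets have colors
$A'\subseteq A$. Suppose that for every label $\rho$ of a non-empty simplex of
$P$, the complex $Q|\rho$ is a PL ball or sphere of dimension $|\rho\cap A'|-1$.
Let $f:C\to Q$ be admissible, where $C$ is a possibly empty subcomplex of $P$.
Then for some $m$ there is an admissible map $\Ch^mP\to Q$ that equals $f\pi$ on
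$\Ch^mC$.
\end{lemma}
\begin{proof}
For $s\in C$ let $\Phi(s)$ be the simplex $f(s)$. Otherwise let $\Phi(s)$ be the
part of $Q|\lambda(s)$ with colors in $\chi(s)$. This is monotone. In the second
case, $\Phi(s)$ is a deformation retract of the complement, in $Q|\lambda(s)$, of
the part spanned by the other colors. That part has codimension $|s|$, so
$\Phi(s)$ is $(|s|-2)$-connected by general position. The same argument applies
to links, which are again balls or spheres.
\end{proof}

\paragraph{Chains.}
A \emph{chain with colors $B$} is a real linear combination of simplexes with
color set $B$. For $b\in B$, the operator $\partial_b$ deletes the vertex of
color $b$. When vertices are ordered by color, the usual augmented boundary is
the alternating sum of the $\partial_b$, and it determines each of them.

Let $\sd s$ be the sum of the facets of $\Ch s$, where a partition into $k$
classes has the sign $(-1)^{|s|-k}$. Then $\partial_b\sd=\sd\partial_b$. Indeed,
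a partition in which $b$ runs alone just before some class cancels with the one
in which $b$ joins that class, and only the partitions ending with $\{b\}$
remain. Write $\sd^r\Delta=\sum_e\sgn(e)\,e$. Two facets are
\emph{$b$-adjacent} if they differ exactly in their $b$-vertex. A face of $E_r$
with colors $A\setminus b$ lies in two facets if its label is $A$, and in one
otherwise. Adjacent facets have opposite signs, and sequential facets have sign
$+1$.

The next lemma fills a cycle without using new parts of the boundary.

\begin{lemma}[filling]\label{lem:fill}
Let $\emptyset\ne B\subseteq\rho$ and $|\rho|\ge2$. For $b\in B$, let $\gamma_b$
be a chain of $E_r|\rho$ with colors $B\setminus b$, and suppose that
$\partial_{b'}\gamma_b=\partial_b\gamma_{b'}$ for $b\ne b'$. Let $C$ be the
complex generated by the simplexes of these chains. Then $E_{r+1}|\rho$ has a
chain $\gamma$ with colors $B$ such that $\partial_b\gamma=\sd\gamma_b$ for all
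$b$, and every vertex of $\gamma$ has label $\rho$ or lies in $\Ch C$.
\end{lemma}
\begin{proof}
The boundary of the ball $E=E_{r+1}|\rho$ consists of the simplexes whose label
is not $\rho$. Call a boundary vertex \emph{forbidden} if its view is not in $C$.
Let $E'$ be spanned by the vertices that are not forbidden. We claim that $E'$ is
Cohen--Macaulay: the link in $E'$ of each simplex $s$, including the empty one,
has no reduced homology in degrees below $|\rho|-1-|s|$.

This link is a deformation retract of $\lk_E(s)\setminus F$, where $F$ is spanned
by the forbidden vertices of $\lk_E(s)$. If $\lambda(s)\ne\rho$, then $\lk_E(s)$
is a ball and $F$ lies in its boundary, so the complement is contractible. If
$\lambda(s)=\rho$, then $\lk_E(s)$ is a sphere of dimension $|\rho|-1-|s|$. By
Alexander duality it suffices to show that $F$ is empty or contractible.

Let $X$ be the smallest view in $s$ with label $\rho$. Let $X_0\in C$ be the
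largest view in $s$ with another label, or $\emptyset$ if there is none. Remove
from $X$ the vertices with label $\rho$, and those whose color has in $s$ a view
containing $X$. Call the result $X_1$. By immediacy, $X_0\subseteq X_1$, and each
forbidden vertex $(b,V)$ of the link satisfies
\[
X_0\subsetneq V\subseteq X_1\quad\text{and}\quad b\in\chi(V\setminus X_0).
\]
Conversely, all such vertices $(b,V)$ lie in the link and on the boundary of $E$.
They span a copy of $\Ch(X_1\setminus X_0)$. Those with $V\in C$ span $\Ch C'$,
for a subcomplex $C'$ of the simplex $X_1\setminus X_0$. So $F$ is a deformation
retract of the complement of $C'$ in this simplex, which is empty or
contractible. This proves the claim.

Restricting a Cohen--Macaulay chromatic complex to a set of colors preserves the
property~\cite{Stanley}. So the part of $E'$ with colors in $B$ has no reduced
homology in degree $|B|-2$. The alternating sum of the $\sd\gamma_b$ is a cycle
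there, and we let $\gamma$ be a chain that it bounds.
\end{proof}

\subsection{Systems}

\begin{definition}
A \emph{system} $\cS$ on $A$ consists of a finite set $Y$, a subspace
$W_b\subseteq\RR^Y$ for each agent $b$, and a subspace $L(u)\subseteq\RR^Y$ for
each type $u$, with $L(u)\subseteq L(u')$ when $u\le u'$. Let $Q$ be a labeled
complex in which the labels of every facet form a type. A \emph{solution} on $Q$
assigns to each facet $e$ a vector $\nu_e\in L(\tp(e))$, so that
$\nu_e-\nu_{e'}\in W_b$ whenever $e$ and $e'$ are $b$-adjacent.
\end{definition}

We allow systems with a single agent. Solutions may have negative entries, and
they live on some $E_r$ unless we say otherwise. The \emph{support} of $\nu$ is
the set of pairs $(u,y)$ such that $\nu_e(y)\neq0$ for some $e$ with
$\tp(e)\le u$. A pair $(u,y)$ is a \emph{position} if some vector of $L(u)$ is
non-zero at $y$. Let $\Pos(\cS)$ be the set of positions. Let
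$\Supp(\cS)\subseteq\Pos(\cS)$ be the union of the supports of the non-negative
solutions on all $E_r$. All these sets are closed upwards in the type.

Solutions pull back along admissible maps, by $(f^*\nu)_e=\nu_{f(e)}$. We
identify $\nu$ with its \emph{refinements} $\pi^*\nu$, which have the same
support by Lemma~\ref{lem:types}. Thus solutions with different numbers of rounds
can be added, and a single non-negative solution has support $\Supp(\cS)$.

The \emph{residual} $\cS/a$ is the system on $A\setminus a$ with the same $Y$ and
$W_b$, and with the subspaces $L(a*u)$. Its solutions are the solutions of $\cS$
on the star of the corner $a$.

A task defines a system $\cS_\cT$, in which $Y$ is the set of facets of
$\cI[\cT]$. For $w\in\RR^Y$, an input facet $\sigma$ and $B\subseteq A$, let
$w[\sigma,B]$ be the marginal on $B$-faces of the part of $w$ with input
$\sigma$. Call $B$ \emph{closed} in $u$ if $u(b)\subseteq B$ for all $b\in B$.
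Set
\begin{align*}
W_b&=\{w : w[\sigma,A\setminus b]=0\text{ for all }\sigma\},\\
L(u)&=\{w : w[\sigma,B]=w[\sigma',B]\text{ whenever $B$ is closed in $u$ and }
\sigma_B=\sigma'_B\}.
\end{align*}

\begin{proposition}\label{prop:task}
Up to a positive factor, the non-zero non-negative solutions of $\cS_\cT$ on
$E_r$ are the non-signalling solutions of $\cT$ on $\cI[\IS^r]$.
\end{proposition}
\begin{proof}
The facets of $\cI[\IS^r]$ are the pairs $(\sigma,e)$. Two facets $(\sigma,e)$
and $(\sigma',e')$ share their $B$-face when $e_B=e'_B$ and $\sigma,\sigma'$
agree on $\rho=\lambda(e_B)$. So a non-signalling solution $\mu$ gives the
solution $\nu_e=\sum_\sigma\mu_{(\sigma,e)}$.

Conversely, let $\nu$ be a solution. The facets containing $e_B$ are connected by
adjacencies with colors outside $B$, so the marginals $[\sigma,B]$ of $\nu$ are
constant on them. In one of them $\rho$ is closed, since $e_B$ extends to a facet
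of $E_r|\rho$. Hence $\nu_e[\sigma,B]=\nu_{e'}[\sigma',B]$. For $B=\emptyset$
this says that the total mass does not depend on $(\sigma,e)$, and we divide by
it.
\end{proof}

\subsection{Cycles}

A \emph{cycle} of $\cS$ is a family of vectors $c_u\in L(u)$, one for each type,
such that $\sum_{u\supseteq x}c_u\in W_b$ for every $b$ and every partial type
$x$ on $A\setminus b$ with $\lambda(x)=A$. Here $u\supseteq x$ means that $u$
extends $x$. These are finitely many linear conditions. A cycle $c$ gives a cycle
$c/a=(c_{a*u})_u$ of $\cS/a$.

\begin{definition}\label{def:rep}
A solution $\nu$ on $E_r$ \emph{represents} $c$ if there is a decomposition
$\nu_e=\sum_u\nu_{e,u}$, with $\nu_{e,u}\in L(u)$ and $\nu_{e,u}=0$ unless
$u\le\tp(e)$, such that:
\begin{enumerate}
\item[(i)] $\sum_{u\supseteq x}(\nu_{e,u}-\nu_{e',u})\in W_b$ for all
$b$-adjacent $e,e'$ and all partial types $x$ on $A\setminus b$;
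\item[(ii)] $\sum_e\sgn(e)\,\nu_{e,u}=c_u$ for all $u$.
\end{enumerate}
\end{definition}

This relation is linear in $(\nu,c)$. Note also that any family with such a
decomposition is a solution. In the \emph{trivial} decomposition of a solution,
$\nu_{e,\tp(e)}=\nu_e$ and the other terms are zero. It satisfies (i).

\begin{lemma}\label{lem:rep}
Every solution $\nu$ represents a cycle $c$ such that $c_{\tp(e)}=\nu_e$ for all
sequential facets $e$. If $\nu$ represents $c$ and $f:E_{r'}\to E_r$ is
admissible, then $f^*\nu$ represents $c$.
\end{lemma}
\begin{proof}
Define $c$ by (ii) from the trivial decomposition. It is a cycle, because for
$\lambda(x)=A$ the facets whose type extends $x$ come in adjacent pairs of
opposite signs.

For the second claim, pull back the decomposition. We need
$f(\sd^{r'}\Delta)=\sd^r\Delta$. By induction on the face $\rho$, the chain
$f(\sd^{r'}\rho)-\sd^r\rho$ has zero boundary. It is top-dimensional in the ball
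$E_r|\rho$, so it is zero.
\end{proof}

In the other direction, a cycle can be turned into a solution, with prescribed
behavior at the corners.

\begin{lemma}[lifting]\label{lem:lift}
Let $|A|\ge2$ and let $c$ be a cycle. For each $a$, let $\mu^a$ be an $r$-round
solution of $\cS/a$ that represents $c/a$. Then $c$ is represented by a solution
on some $E_{r+m}$ whose restriction to the star of each corner $a$ is a
refinement of $\mu^a$.
\end{lemma}
\begin{proof}
We construct two families of chains of $E_{r+m}$. Say that a chain is
\emph{above} a partial type $x$ if, for $b$ in the domain of $x$, its vertices of
color $b$ have labels containing $x(b)$.

For each partial type $x$ without a singleton label, we want a chain $\Psi(x)$ of
$E_{r+m}|\lambda(x)$, above $x$ and with the colors of $x$, such that
\[
\Psi(\emptyset)=\emptyset,\qquad \partial_b\Psi(x)=\Psi(x\setminus b).
\]
Here $\emptyset$ on the right is the empty simplex. We proceed by induction on
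the number of colors, using Lemma~\ref{lem:fill} with $\rho=\lambda(x)$. At each
use we increase $m$ and apply $\sd$ to the chains already built, which preserves
their properties.

Next, let $s$ be a simplex in the link of the corner $a$ in $E_r$, and write
$a*s$ for its join with the corner. Let $x$ be a partial type on $\chi(s)$ such
that $s$ is above $x$ and $a$ is in all labels of $x$. We want a chain
$\Theta_a(s,x)$ of $E_{r+m}|\lambda(a*s)$, above $x$, such that
\[
\partial_a\Theta_a(s,x)=\Psi(x),\qquad
\partial_b\Theta_a(s,x)=\Theta_a(s\setminus b,x\setminus b)\quad(b\in\chi(s)),
\]
and such that $\Theta_a(s,x)-\sd^m(a*s)$ does not involve the corner $a$. For
$s=\emptyset$ take the corner itself. Otherwise apply Lemma~\ref{lem:fill}, with
$\rho=\lambda(s)$, to
\[
\gamma_a=\Psi(x)-\sd^ms,\qquad
\gamma_b=\Theta_a(s\setminus b,x\setminus b)-\sd^m(a*(s\setminus b)).
\]
These chains avoid the corner, so the filling $\gamma$ does too. Set
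$\Theta_a(s,x)=\sd^{m+1}(a*s)+\gamma$, and increase $m$ as before. Applying all
the $\partial_b$ shows that the coefficients of each $\Psi$ and each $\Theta_a$
sum to~$1$.

Now define chains with vector coefficients. If $u$ has no singleton label, let
$Z_u=\Psi(u)\otimes c_u$. Otherwise $u=a*u'$ for a unique $a$, and we let
\[
Z_u=\sum_{s}\Theta_a(s,u\setminus a)\otimes\sgn(s)\,\mu^a_{s,u'},
\]
where $s$ ranges over the facets of the link that are above $u\setminus a$. Let
$\sgn(e)\nu_{e,u}$ be the coefficient of $e$ in $Z_u$. Then $\nu_{e,u}\in L(u)$,
it vanishes unless $u\le\tp(e)$, and (ii) holds.

Condition (i) says that the coefficients of $\partial_b\sum_{u\supseteq x}Z_u$ at
the faces with label $A$ lie in $W_b$. If $x$ has no singleton label, this chain
is $\Psi(x)\otimes\sum_{u\supseteq x}c_u$. It involves a face with label $A$ only
if $\lambda(x)=A$, and then the cycle condition applies. If $x(a)=\{a\}$, group
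the terms by the face $t=s\setminus b$. The chain $\Theta_a(t,x\setminus a)$
involves a face with label $A$ only if $\lambda(t)=A$. Then $t$ lies in two
facets of the link, of opposite signs, and condition (i) for $\mu^a$ applies.

Finally, a facet $e$ containing the corner $a$ lies in $\Ch^m(a*s)$ for a unique
facet $s$ of the link. Its coefficient in $\Theta_a(s',x)$ is $\sgn(e)\sgn(s)$ if
$s'=s$, and zero otherwise. So $\nu_e=\mu^a_s$.
\end{proof}

We will modify solutions by the following local operation, which leaves the cycle
unchanged.

\begin{lemma}[grafting]\label{lem:graft}
Let $\tau\neq\emptyset$, and let $R$ be a union of facets of $E_r$ in which all
vertex labels contain $\tau$. Let $\omega$ be a non-negative solution on a
complex $Q$ such that $Q|\rho$ is a PL ball of dimension $|\rho|-1$ for all
$\rho\supseteq\tau$, and let $f:R\to Q$ be admissible. Let $D$ be a set of facets
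of $R$ that meet no facet outside $R$, and let $g$ be a facet of $Q$ with
$\tp(g)\le\tp(e)$ for all $e\in D$. Then some solution $\beta$ represents the
zero cycle and satisfies, after refinement,
\[
\beta=0\text{ outside }R,\qquad f^*\omega+\beta\ge0\text{ on }R,\qquad
f^*\omega+\beta=\omega_g\text{ on }D.
\]
\end{lemma}
\begin{proof}
The \emph{frontier} of $R$ is its intersection with the union of the other
facets. It is disjoint from $D$. By Lemma~\ref{lem:ext}, there is an admissible
$\theta:\Ch^mR\to Q$ that equals $f\pi$ on the subdivided frontier and sends the
subdivided facets of $D$ to $g$. Let $\beta=\theta^*\omega-(f\pi)^*\omega$ on
$\Ch^mR$, and $\beta=0$ elsewhere. Decompose $\beta$ by pulling back the trivial
decomposition of $\omega$. Condition (i) is clear inside $R$. It holds across the
frontier because $\theta$ and $f\pi$ agree there.

For (ii), let $d(s)=\theta(s)-f\pi(s)$ for $s\in\Ch^mR$, and $d(s)=0$ for the
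other simplexes of $E_{r+m}$. Then $d$ commutes with every $\partial_b$. The
chain $d(\sd^{r+m}\rho)$ is zero if $\tau\not\subseteq\rho$. Otherwise, by
induction on $\rho$, it is a top-dimensional chain of the ball $Q|\rho$ with zero
boundary, so it is zero again. The case $\rho=A$ gives (ii).
\end{proof}

\section{A decision procedure for non-signalling computability}

\subsection{Reachable positions}

A cycle may use a negative amount of an output that no non-negative solution can
produce. To exclude this, we track the outputs to which probability can be moved,
starting from a corner.

Let $p\ne q$ be agents in a set $\tau\subseteq A$. Let $\Sigma$ consist of two
facets with colors $A\setminus p$, which differ only in their vertices $q_0,q_1$
of color $q$. A vertex of color $b$ has the label $\tau\cup\{b\}$. For $r\ge1$,
let $Q$ be the cone over $\Ch^r\Sigma$, with an apex of color $p$ and label
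$\tau$. Let $Q_0$ be the star of $q_0$ in $Q$. For $\rho\supseteq\tau$, both
$Q|\rho$ and $Q_0|\rho$ are PL balls of dimension $|\rho|-1$.

\begin{definition}
Let $|A|\ge2$, and let $H$ be an upward closed set of positions. A
\emph{$\tau$-move from $H$} is a non-negative solution on such a complex $Q$,
whose restriction to $Q_0$ has its support in $H$. Let $\Reach_a$ be the least
upward closed set $H$ that contains $(a*u,y)$ for all $(u,y)\in\Supp(\cS/a)$, and
contains the support of every $\tau$-move from $H$ with $a\in\tau$.
\end{definition}

Let $E_r^a$ be $E_r$ with $a$ added to all labels. Every solution on $E_r$ is
also a solution on $E_r^a$.

\begin{lemma}\label{lem:reach}
The support of a non-negative solution $\mu$ on $E_r^a$ is contained in
$\Reach_a$.
\end{lemma}
\begin{proof}
In this proof, labels and types are those of $E_r$. Fix $\tau\ni a$. Call a
vertex $v$ of $E_r|\tau$ \emph{good} if $(\tp(e)\vee\tau,y)\in\Reach_a$ whenever
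$v\in e$ and $\mu_e(y)>0$. It suffices to show that all these vertices are good:
given $e$, take its vertex $v$ of smallest label and $\tau=\lambda(v)\cup\{a\}$.

The corner $a$ is good, and $E_r|\tau$ is connected. So let $vw$ be an edge of
$E_r|\tau$, with colors $p$ and $q$, and suppose that $w$ is good. Let $e$ be a
facet containing $v$. We build an admissible map from a subdivision of $\Sigma$
to $\lk(v)$.

The link of $q_0$ in $\Ch^m\Sigma$ is the $m$-th subdivision of its link in
$\Sigma$. By Lemma~\ref{lem:ext}, for large $m$ it has an admissible map to
$\lk(vw)$. Extend this map to the star of $q_0$ by sending $q_0$ to $w$. By
Lemma~\ref{lem:types} for $A\setminus p$, the half of $\Ch^m\Sigma$ containing
$q_1$ has, for large $m$, a facet whose labels are those of $\tp(e)\vee\tau$ on
$A\setminus p$. This facet is disjoint from the star of $q_0$, and we send it to
$e\setminus v$. By Lemma~\ref{lem:ext}, the map extends to all of $\Sigma$ after
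further subdivision.

Send the apex to $v$ and pull back $\mu$. All labels of the source contain $a$,
so we obtain a solution. It is a $\tau$-move from $\Reach_a$, because $w$ is
good. Its support contains $(\tp(e)\vee\tau,y)$ whenever $\mu_e(y)>0$. Hence $v$
is good.
\end{proof}

\subsection{Removing negative probabilities}

The following theorem is the main step. Its condition (R) is taken to be true
when there is one agent.

\begin{theorem}\label{thm:positive}
A system $\cS$ satisfies $\Supp(\cS)=\Pos(\cS)$ if and only if:
\begin{enumerate}
\item[(R)] $(u\vee\{a\},y)\in\Reach_a$ for every position $(u,y)$ and every agent
$a$;
\item[(C)] some cycle $c$ has $c_u(y)>0$ for every position $(u,y)$ with $u$
sequential.
\end{enumerate}
In that case, every cycle as in (C) is represented by a non-negative solution
with support $\Pos(\cS)$.
\end{theorem}
\begin{proof}
The conditions are necessary by Lemmas~\ref{lem:reach} and~\ref{lem:rep}. Assume
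(R), and let $c$ be as in (C). We prove the last statement by induction on the
number of agents. It is trivial if there are no positions. With one agent there
is one facet and one type, and $c$ is itself the solution.

\medskip\noindent\emph{Step 1: the corners.}
A move only adds positions whose labels all have at least two elements. So (R)
implies $\Supp(\cS/a)=\Pos(\cS/a)$, and $\cS/a$ satisfies (R) by necessity. By
induction, $c/a$ is represented by a non-negative solution with support
$\Pos(\cS/a)$. Lemma~\ref{lem:lift} gives a solution $\nu$ that represents $c$
and restricts to these solutions on the stars $S_a$ of the corners.

From now on $S_a$ denotes this fixed region of $\Delta$, subdivided as often as
needed. Different $S_a$ have no facet in common. For $\rho\ni a$, the complex
$S_a|\rho$ is a PL ball of dimension $|\rho|-1$.

\medskip\noindent\emph{Step 2: enlarging the support near a corner.}
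We modify $\nu$ on $S_a$ until its support there contains $\Reach_a$. Throughout,
$\nu$ represents $c$ and is non-negative on $S_a$. Suppose that the support on
$S_a$ contains $H$. Let $\omega$ be a $\tau$-move from $H$, with $a\in\tau$, and
let $g$ be a facet of its complex $Q$. It suffices to add the pairs $(\tp(g),y)$
with $\omega_g(y)>0$ to the support, without losing any pair.

Let $O$ be the set of points in the open star of the corner, taken in the
subdivision of Step~1, whose coordinates in $\tau$ are positive. This set is
open. After one more subdivision, the sequential facets at the corner lie in that
open star. So by Lemma~\ref{lem:types}, $O$ contains a facet of type $\tp(g)$.
Subdividing further, we find such a facet $e_0$ for which the union $R$ of the
facets meeting $e_0$ lies in $O$. By Lemma~\ref{lem:ext}, after more subdivision
there is an admissible map $f:R\to Q_0$.

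Let $e$ be a facet of the subdivided $R$, and let $\omega_{f(e)}(y)>0$. Then
$(\tp(e),y)\in H$. So $S_a$ has a facet $g'$ with $\tp(g')\le\tp(e)$ and
$\nu_{g'}(y)>0$. Apply Lemma~\ref{lem:graft} to the identity map of $S_a$, the
restriction of $\nu$, the set $\{e\}$ and the facet $g'$. Adding the result to
$\nu$ gives a solution that is non-negative on $S_a$ and positive at $y$ on all
of $e$. Replace $\nu$ by the average of itself and of these solutions, over all
such $(e,y)$. Now $\nu$ is positive on $R$ wherever $f^*\omega$ is.

Apply Lemma~\ref{lem:graft} again, to $f:R\to Q$, the solution $\omega$, the
facets subdividing $e_0$ and the facet $g$. We obtain $\beta\ge-f^*\omega$ on
$R$. For small $\varepsilon>0$, the solution $\nu+\varepsilon\beta$ is
non-negative on $S_a$, keeps all positive entries positive, and is at least
$\varepsilon\omega_g$ on $e_0$. This is what we wanted.

After doing this for all corners, (R) gives the following property:
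\begin{equation}\label{eq:witness}
\begin{gathered}
\text{if $(u,y)$ is a position and $a$ is in all labels of $u$,}\\
\text{then some facet $g$ of $S_a$ has $\tp(g)\le u$ and $\nu_g(y)>0$.}
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 3: averaging.}
Let $\nu$ live on $E_r$. Let $\alpha$ be its least positive entry, and $\alpha'$
the largest absolute value of an entry. Choose $N$ such that
\[
(N-n)\,\alpha>n\,|\Pos(\cS)|\,\alpha' .
\]
For a point $\xi$ of $\Delta$, put $h_a(\xi)=\xi_0+\dots+\xi_a$ and $h_{-1}=0$.
For $1\le i\le N$ and $a\in A$, let
\[
U_{i,a}=\{\xi : h_{a-1}(\xi)<i/(N+1)<h_a(\xi)\}.
\]
For fixed $i$ these sets are disjoint, and $\xi_a>0$ on $U_{i,a}$. Take $E_{r'}$
so fine that all types occur in it, and each $h_a$ varies by less than $1/(N+1)$
on the union of the facets meeting any given facet. Let $R_{i,a}$ be the union of
the facets contained in $U_{i,a}$. Call a facet \emph{$i$-deep} if all the facets
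meeting it lie in a single $R_{i,a}$. Each of $h_0,\dots,h_{n-1}$ prevents this
for at most one $i$. So every facet is $i$-deep for at least $N-n$ values of $i$.

Apply Lemma~\ref{lem:ext} first to each $R_{i,a}$ with target $S_a$, and then to
$E_{r'}$ with target $E_r$. We obtain admissible maps $f_i:E_{r''}\to E_r$, for a
common $r''$, that send each subdivided $R_{i,a}$ into $S_a$. A facet of
$E_{r''}$ is called $i$-deep if it lies in an $i$-deep facet of $E_{r'}$.

Fix $i$ and a position $(u,y)$. For each $a$, let $D$ be the set of $i$-deep
facets of $E_{r''}$ that have type $u$ and lie in $R_{i,a}$. If $D$ is not empty,
then $a$ is in all labels of $u$, and \eqref{eq:witness} provides a facet $g$.
Apply Lemma~\ref{lem:graft} to $f_i:R_{i,a}\to S_a$, the restriction of $\nu$,
and these $D$ and $g$. Add the results for all $a$ to $f_i^*\nu$, and call the
sum $\nu^{i,u,y}$. It represents $c$. It is non-negative on the regions $R_{i,a}$
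and equals $f_i^*\nu$ elsewhere. Its $y$-entry is at least $\alpha$ on the whole
of every $i$-deep facet of type $u$.

Let $\mu$ be the average of all the $\nu^{i,u,y}$. It represents $c$. Consider a
facet $e$ of $E_{r''}$ of type $u$, a facet of the common refinement inside $e$,
and a coordinate $y$. If $(u,y)$ is not a position, then every $f_i^*\nu$
vanishes there, so no term of the average is negative. If it is a position, at
least $N-n$ terms are at least $\alpha$. Negative terms come only from the at
most $n$ values of $i$ for which $e$ is not deep, and each is at least
$-\alpha'$. By the choice of $N$ the sum is positive. So $\mu$ is non-negative
with support $\Pos(\cS)$.
\end{proof}

\subsection{Deciding task solvability}

\begin{theorem}\label{thm:main}
There is an algorithm that takes a finite task, given by the facets of $\cI$ and
$\cI[\cT]$, and decides which of the following two alternatives holds:
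\begin{enumerate}
\item for every $r$, there is an obstruction to $\cT$ in $\cI[\IS^r]$;
\item for all large $r$, there is a non-signalling solution of $\cT$ on
$\cI[\IS^r]$.
\end{enumerate}
For each fixed number of agents, it runs in polynomial time.
\end{theorem}
\begin{proof}
Solutions can be refined. So by Theorem~\ref{thm:converse} and
Proposition~\ref{prop:task}, the first alternative holds if $\Supp(\cS_\cT)$ is
empty, and the second otherwise. We compute $\Supp(\cS)$ for every system given
by rational equations, by recursion on the number of agents. With one agent, only
test (2) below is needed.

We first compute $\Reach_a$. For given $\tau,p,q$ and $H$, the moves are the
non-negative solutions of the following system on $A\setminus p$, which treats
the two halves of $\Sigma$ together. Its vectors are pairs
$(w_0,w_1)\in\RR^Y\times\RR^Y$, and its subspace for agent $b$ is
$W_b\times W_b$. For a type $u$ of $A\setminus p$, let $\hat u(p)=\tau$ and
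$\hat u(b)=u(b)\cup\tau$. The subspace for $u$ is given by these conditions:
\begin{itemize}
\item $w_0,w_1\in L(\hat u)$;
\item if $u(q)=\{q\}$, then $w_0(y)=0$ for all $(\hat u,y)\notin H$;
\item if $q\notin u(b)$ for all $b\ne q$, then $w_0-w_1\in W_q$.
\end{itemize}
These subspaces increase with $u$. One recursive call thus gives the union of the
supports of these moves. Starting from $\Supp(\cS/a)$ and iterating until $H$ is
stable, we obtain $\Reach_a$.

Now submit each position $(u,y)$ to two tests:
\begin{enumerate}
\item[(1)] $(u\vee\{a\},y)\in\Reach_a$ for all $a$;
\item[(2)] if $u$ is sequential, some cycle $c$ is non-negative at all sequential
types and has $c_u(y)>0$.
\end{enumerate}
The second test is a linear program. By Lemmas~\ref{lem:reach}
and~\ref{lem:rep}, every element of $\Supp(\cS)$ passes both. The positions that
pass form an upward closed set, since sequential types are minimal.

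If all positions pass, then (R) holds, and the sum of the cycles found in (2)
satisfies (C). By Theorem~\ref{thm:positive}, $\Supp(\cS)=\Pos(\cS)$. Otherwise,
for each $(u,y)$ that fails, add the equation $w(y)=0$ to $L(u)$. The result is a
system with the same non-negative solutions and fewer positions, and we start
again.

For a fixed number of agents there are $O(|Y|)$ positions. So there are
polynomially many linear programs and recursive calls, each of polynomial size,
and the depth of the recursion is bounded.
\end{proof}

\subsection{Applications}

For a large class of tasks, condition (R) can be checked once and for all, and
condition (C) becomes a statement about homology.

\paragraph{Colorless tasks.}
A colorless task consists of uncolored complexes $\cJ$ and $\cO$ of input and
output values, with $\dim\cJ\le n$, and a monotone map $\Gamma$ from non-empty
simplexes of $\cJ$ to subcomplexes of $\cO$, the \emph{carriers}. Let $\val$ be
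the map that forgets the agents. An assignment $\sigma$ is an input if
$\val\sigma\in\cJ$, and the outputs must form a simplex of $\Gamma(\val\sigma)$.
For a simplex $s$ of $\cI$ we abbreviate $\Gamma(\val s)$ to $\Gamma(s)$. Chain
maps are required to preserve the augmentation.

\begin{theorem}\label{thm:colorless}
If a colorless task has a non-signalling solution on some $\cI[\IS^r]$, then
there is a chain map $f:C_*(\cJ;\QQ)\to C_*(\cO;\QQ)$ carried by $\Gamma$. The
converse holds if all carriers are non-empty and connected.
\end{theorem}
\begin{proof}
The existence of $f$ is a rational linear system, so we may use real
coefficients.

Suppose that a solution is given. For a simplex $s$ of $\cI$, take the signed
sum, over $\sd^r s$, of the distributions of the outputs of $\chi(s)$. By the
non-signalling condition this is well defined and is a chain map. Since $s$
extends to an input facet with the same values, these outputs lie in $\Gamma(s)$.
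The input simplexes with values in a given simplex of $\cJ$ form a join of $n+1$
non-empty sets, which is $(n-1)$-connected. So the acyclic carrier theorem gives
a chain map $C_*(\cJ)\to C_*(\cI)$ carried by these joins. Composing the two maps
with $\val$ gives $f$.

For the converse, we may assume that every assignment of values is an input.
Indeed, give each missing set of at most $n+1$ values the full simplex on the
output values as its carrier. Then $f$ extends, and a solution of the larger task
restricts to the original one.

Call an input $\sigma$ with outputs $(o_b)_{b\in A}$ \emph{legal} for a type $u$
if $\{o_b:u(b)\subseteq\rho\}\in\Gamma(\sigma_\rho)$ for every label $\rho$ of
$u$. This is preserved when $u$ increases. Obtain $\cS$ from $\cS_\cT$ by two
changes to $L(u)$: require that illegal entries vanish, and keep only the
equations with $|B|=n$. Solutions of $\cS$ still satisfy the omitted equations.
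To see this, it suffices to consider inputs that differ at one agent
$a\notin B$. If $B$ is closed in $\tp(e)$, then $e_B$ lies in a facet in which
$A\setminus a$ is closed, and we argue as in Proposition~\ref{prop:task}. So it
is enough to prove (R) for $\cS$, and to find a cycle that is positive at all
legal entries of sequential types.

\medskip\noindent\emph{Condition (R).}
Let $(\sigma,(o_b))$ be legal for a type $u$ with $a$ in its smallest label
$\tau$. By Lemma~\ref{lem:reach}, it suffices to give a deterministic protocol,
for agents who are all told the input of $a$, which is always legal and decides
$(o_b)$ on input $\sigma$ in some schedule of type $u$.

Choose a default output in the carrier of each input value of $a$. Let
$u(b_0)=\tau$, and take a path $z_0,\dots,z_k$ in $\Gamma(\sigma_\tau)$ from
$o_{b_0}$ to the default for $\sigma$. By Lemma~\ref{lem:types} and further
subdivision, there is a schedule $e$ of type $u$ such that all labels within
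distance $k+1$ of $e$ contain $\tau$. In the protocol complex, the vertices of
$X=(\sigma,e)$ decide $(o_b)$. Those at distance $j$ from $X$, for
$1\le j\le k+1$, decide $z_{j-1}$. All these vertices know $\sigma_\tau$. The
others decide the default.

On a face that meets $X$, the decisions are $o_{b_0}$ and some $o_b$ taken at
vertices of that face. They lie in the required carrier because $(o_b)$ is legal.
On any other face with a vertex within distance $k+1$, they form a vertex or an
edge of the path. On the remaining faces they all equal the default. So the
protocol is legal.

\medskip\noindent\emph{The cycle.}
For a simplex $s$ of $\cI$, define a chromatic complex $G(s)$. Its vertices are
the triples $(b,t,o)$ with $t\subseteq s$, $b\in\chi(t)$ and $o$ a vertex of
$\Gamma(t)$. Vertices of distinct colors form a simplex if their faces $t$ are
nested and, for each of these $t$, the values attached to faces of $t$ form a
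simplex of $\Gamma(t)$. A simplex is \emph{sequential} if its faces $t$ have
sizes $1,\dots,|s|$.

Let $d=\dim s$. We claim that $\val:G(s)\to\Gamma(s)$, $(b,t,o)\mapsto o$, is
injective on $\widetilde H_{d-1}$ and surjective on $\widetilde H_d$. For a
simplex $\eta$ of $\Gamma(s)$, the vertices $(b,s,o)$ with $o\in\eta$ span a join
of $d+1$ non-empty sets. These joins carry a chain map $\iota$ on the
$d$-skeleton of $\Gamma(s)$, and $\val\circ\iota$ is the identity. For a simplex
$z$ of $G(s)$, the vertices of $z$ and of the join for $\val z$ again span a join
of $d+1$ non-empty sets. These joins carry both $\iota\circ\val$ and the
identity, which are therefore chain homotopic in degrees below $d$. The claim
follows.

By induction on $s$, we build chains $g(s)\in C_d(G(s))$ and
$h(s)\in C_{d+1}(\Gamma(s))$ with
\[
\partial g(s)=g(\partial s),\qquad
\val g(s)-f(\val s)=\partial h(s)+h(\partial s),
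\]
such that $g(s)$ is positive on all sequential simplexes. Here $\val$ acts on
chains, $g(\emptyset)=\emptyset$ and $h(\emptyset)=0$. For a vertex, let $g(s)$
be the uniform distribution; $h(s)$ exists because $\Gamma(s)$ is connected. For
$d\ge1$, the chain $\val g(\partial s)$ is the boundary of
$f(\val s)+h(\partial s)$. Injectivity gives a chain $g(s)$ satisfying the first
equation. By surjectivity, we can add a cycle to it so that the second has a
solution $h(s)$.

It remains to obtain positivity. The sequential simplexes of $G(s)$ are the
extensions $z*(b,s,o)$ of the sequential simplexes $z$ of the complexes
$G(s\setminus b)$. These are all the extensions of $z$. So their coefficients sum
to that of $z$ in $g(s\setminus b)$, which is positive. For $v\in z$, let
$\hat v$ be $v$ with its face replaced by $s$. Consider the join of
$(b,s,o)-(b,s,o')$ with all the differences $v-\hat v$. It has zero boundary and
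zero image under $\val$, and its only sequential terms are $z*(b,s,o)$ and
$-z*(b,s,o')$. Adding multiples of such chains makes the coefficients of all
extensions of $z$ equal, hence positive.

The $n$-simplexes of $G(\sigma)$ correspond to the types $u$ together with
outputs legal for $u$. Let $c_u$ collect their coefficients in the chains
$g(\sigma)$. Consider the part of the identity
$\partial_bg(\sigma)=g(\sigma\setminus b)$ with a given partial type $x$. If
$\lambda(x)=A$, the right side vanishes, which is the cycle condition. If
$\lambda(x)=A\setminus b$, just one type $u$ extends $x$, and we obtain the
equation of $L(u)$ for $B=A\setminus b$. So $c$ is the required cycle.
\end{proof}

\paragraph{Set agreement.}
Here $\cJ$ is the simplex on the values $0,\dots,k$, and $\Gamma(\eta)$ consists
of the faces of $\eta$ with at most $k$ vertices.

\begin{corollary}
For $1\le k\le n$ and every $r$, there is an obstruction to $k$-set agreement in
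$\cI[\IS^r]$.
\end{corollary}
\begin{proof}
By induction on dimension, a chain map carried by $\Gamma$ is the identity on the
proper faces of $\cJ$. It must then send the top simplex to a $k$-chain with
non-zero boundary, but the carrier has no $k$-simplex. We conclude by
Theorems~\ref{thm:colorless} and~\ref{thm:converse}.
\end{proof}

\paragraph{Loop agreement.}
Here $n=2$ and $\cJ$ is a triangle. Its vertices are carried to three vertices of
a connected complex $\cO$, its edges to simple paths between them, and the
triangle to $\cO$. The task is solvable if and only if the resulting loop is
contractible~\cite{HR97}. By Theorems~\ref{thm:converse}
and~\ref{thm:colorless}, it has an obstruction for every $r$ if and only if the
loop is non-zero in $H_1(\cO;\QQ)$. For a non-contractible loop in the projective
plane, the task is thus unsolvable. Yet for large $r$ it is solved by a model
that validates the same formulas as $\cI[\IS^r]$.

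\section{Conclusions}

When formulas describe the probabilistic beliefs of groups, logical obstructions
prove exactly the impossibility results that remain true with non-signalling
correlations. For finite tasks in the iterated immediate snapshot model, this
class of results is decidable. For colorless tasks with non-empty connected
carriers, it is the class of results provable by rational chain maps.

Several questions remain. Our obstruction formulas describe the whole protocol
model, and it would be useful to have short ones for set agreement. A
non-signalling solution can be found by search once we know that it exists, but
we have not estimated its number of rounds. The degree of our polynomial grows
with the number of agents, and we do not know the complexity when that number is
part of the input. Finally, the proof uses that schedules form subdivided
simplexes. We do not know for which other iterated action models the problem is
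decidable.

\end{document}
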